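# Norm-induced Densities Beyond Logconcavity and the Volume of Quasi-norm Balls

Claude

*Autonomous unpublished manuscript*

We study products of norm-induced densities,
$$f(x)=\exp\Big(-\phi(x)-\sum_{i=1}^m\|x\|_i^{p_i}\Big),\qquad x\in\mathbb R^n,$$
where $\phi$ is even and convex, the $\|\cdot\|_i$ are arbitrary seminorms, and $p_i\ge p$ for some $0<p<1$. Such a density need not be logconcave, and its level sets need not be convex. We prove that it satisfies a Brunn–Minkowski inequality for arbitrary Borel sets. We also prove that it is a mixture of logconcave densities which retain, on average, a fixed fraction of the variance of every function. The constants depend only on $p$.

It follows that $f$ can be sampled and integrated in polynomial time from an evaluation oracle alone. The running time does not depend on $m$, and its degree does not depend on $p$. In particular, the Dyer–Frieze–Kannan volume theorem extends to the non-convex unit balls of all finite-dimensional subspaces of $L_p$, scalar or vector valued. The problem has exponential oracle complexity for general symmetric $p$-convex bodies, and superpolynomial complexity if $\phi$ is not even.

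*Key words:* norm-induced densities; quasi-norms; Brunn–Minkowski inequality; isoperimetry; random walk; volume

*MSC2020 Subject Classification:* Primary: 52A40, 68W20; Secondary: 46A16, 60J22

---

**1. Introduction.** Belloni [4] studied the norm-induced densities, proportional to $e^{-t\|x\|^p}$ on a possibly unbounded convex set $K$. He showed that several of their geometric properties persist for $p<1$, where logconcavity fails. His algorithm is confined to the logconcave range, because it relies on random walks whose analysis needs logconcavity. We ask how much of that theory survives for $p<1$.

We treat symmetric supports and allow any number of norms:
$$f(x)=\exp\Big(-\phi(x)-\sum_{i=1}^m\|x\|_i^{p_i}\Big),\qquad p_i\ge p. \tag{1}$$
The even convex function $\phi$ may be infinite outside a convex set. With one norm on a convex set, the level sets are convex [4, Theorem 3.1] and can be handled one at a time, as in [15]. With several norms this is no longer possible. A basic example is $\exp(-\sum_i|\langle a_i,x\rangle|^p)$, whose level sets are sections of the $\ell_p^m$ ball.

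We prove three results about the probability measure $\pi_f$ with density proportional to (1). The first, Theorem 2.1, is a dimension-free Brunn–Minkowski inequality. For compact sets its midpoint case reads
$$\pi_f\Big(\frac{A+B}{2}\Big)\ \ge\ \Big(\sqrt{\pi_f(A)\,\pi_f(B)}\Big)^{(2/p-1)^2}.$$
The sets need not be convex or symmetric, and the exponent tends to one as $p\to1$.

The second, Theorem 3.1, writes $\pi_f$ as a mixture $\int\pi_\omega\,d\nu(\omega)$ of logconcave measures such that
$$\mathrm{Var}_{\pi_f}(g)\ \le\ \frac{3}{p^2}\int \mathrm{Var}_{\pi_\omega}(g)\,d\nu(\omega)$$
for every bounded $g$. A general mixture of logconcave measures can have arbitrarily narrow bottlenecks. This inequality excludes them and gives an isoperimetric inequality for $\pi_f$.

The third, Theorem 4.1, is a polynomial-time algorithm that samples and integrates $f$ from its values. The algorithm never sees the representation (1). As a corollary, it computes the volume of
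$$\Big\{x\in\mathbb R^n:\ \int\|x\|_y^p\,d\mu(y)\le1\Big\} \tag{2}$$
from a membership oracle, for any measurable family of seminorms $\|\cdot\|_y$. The bodies (2) include all symmetric convex bodies and the unit balls of all $n$-dimensional subspaces of $L_p(\mu;Y)$, where $Y$ is any Banach space.

Polynomial-time sampling and integration go back to Dyer, Frieze and Kannan [13] for convex bodies and to Applegate and Kannan [1] for logconcave functions; see [20, 18] for later bounds. There are several extensions beyond logconcavity. Chandrasekaran, Deshpande and Vempala [10] treat a class of densities that still have convex level sets. Chandrasekaran, Dadush and Vempala [9] treat star-shaped bodies whose kernel has a non-negligible share of the volume, whereas the kernel of an $\ell_p$ ball is a single point. Vempala and Wibisono [23] sample a non-convex body given a Poincaré inequality, a volume growth bound and a warm start. Barvinok [3] approximates the volume of certain explicitly given non-convex bodies. To our knowledge, no polynomial-time oracle algorithm was known even for subspaces of scalar $L_p$ with $p<1$.

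Our main tool is the logarithmic Brunn–Minkowski inequality. It was conjectured in [7] and proved in the recent preprint [21], which is accompanied by a formal verification. All our positive results depend on it. That theorem concerns symmetric convex sets, and our task is to draw from it conclusions about arbitrary sets and functions. Logconcavity in the logarithms of mixing parameters was used earlier for Gaussian mixtures [8, 14]. Other borrowed techniques are credited where they appear.

Section 2 proves the Brunn–Minkowski inequality, and Section 3 proves the variance and isoperimetric inequalities. Section 4 states the algorithm, which is analyzed in Sections 5–7. Appendix A gives two oracle lower bounds that delimit the result.

**1.1 Preliminaries, definitions, and notation.** Fix $0<p<1$. We write $|\cdot|$ for the Euclidean norm, $B(0,r)$ for the Euclidean ball, and $v'$ for the transpose of $v$. The letters $C,c$ denote positive absolute constants. The letters $C_p$ and $1/c_p$ denote positive constants that are at most $(2/p)^{C/p}$. All of them may change from line to line.

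DEFINITION 1.1 *The class $\mathcal N_p$ consists of the integrable functions (1) in which the $\|\cdot\|_i$ are seminorms and $\phi:\mathbb R^n\to[0,\infty]$ is even, convex, lower semicontinuous, and finite near the origin, with $\phi(0)=0$.*

We discard seminorms that vanish identically. A term with $p_i>1$ can be moved into $\phi$, so we assume $p\le p_i\le1$ except in Lemma 3.1. Expectation and variance under $\pi_f$ are written $E_f$ and $\mathrm{Var}_f$, and $\Sigma_f=E_f[XX']$.

Every $f\in\mathcal N_p$ is nonincreasing along rays from the origin. The convex set $\{\phi\le1,\ \|x\|_i\le1\text{ for all }i\}$ has nonempty interior and finite volume, so it lies in an open ball of some radius $R_0$. Scaling gives
$$f(x)\le\exp\big(-(|x|/R_0)^p\big)\quad\text{for }|x|\ge R_0. \tag{3}$$
Conversely, boundedness of that set implies (3) and hence integrability. By (3), all moments are finite and the restriction of $f$ to any subspace is integrable. The class is also closed under products and invertible linear substitutions.

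**1.2 Known results on logconcave densities.** We use the Prékopa–Leindler inequality, Prékopa's theorem that marginals of logconcave functions are logconcave, and the following three results. Let $H_K$ be the support function of $K$.

THEOREM 1.1 ([21, Theorem 1.1] with [22, Theorem 3.1]) *Let $\mu$ be a measure with an even logconcave density. Let $K,L$ be origin-symmetric convex bodies and $0<\eta<1$. Then*
$$\mu\{x:\langle v,x\rangle\le H_K(v)^{1-\eta}H_L(v)^\eta\text{ for all }v\}\ \ge\ \mu(K)^{1-\eta}\mu(L)^\eta .$$

THEOREM 1.2 ([17, 5]) *If $g$ is integrable and logconcave, and $S_1,S_2,S_3$ is a Borel partition of $\mathbb R^n$, then*
$$\int|x|\,g\cdot\int_{S_3}g\ \ge\ c\,\mathrm{dist}(S_1,S_2)\int_{S_1}g\int_{S_2}g .$$

THEOREM 1.3 ([19, Corollary 1.5]) *Let $P$ be a lazy reversible Markov chain with an absolutely continuous stationary law $\pi$, and let $0<s<1/2$. Suppose that $\int_AP(x,A^c)\,d\pi\ge\Phi\,\pi(A)$ whenever $s<\pi(A)\le1/2$. If the starting law is at most $2\pi$, then after $j$ steps the total variation distance to $\pi$ is at most $2s+2(1-\Phi^2/2)^j$.*

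**2. A Brunn–Minkowski inequality for norm-induced densities.** For $h\in(0,\infty)^m$ let
$$K_h=\{x:\|x\|_i\le h_i\text{ for all }i\},\qquad V(h)=\int_{K_h}e^{-\phi}.$$
Let $\rho$ be the product of the probability densities $\rho_i(h_i)=p_ih_i^{p_i-1}e^{-h_i^{p_i}}$. Then
$$f(x)=\int e^{-\phi(x)}1_{K_h}(x)\,d\rho(h). \tag{4}$$
Powers and products of vectors are taken coordinatewise.

LEMMA 2.1 *The function $V$ is positive, finite, and nondecreasing in each variable. For $0<\eta<1$,*
$$V(h^{1-\eta}k^\eta)\ge V(h)^{1-\eta}V(k)^\eta. \tag{5}$$

PROOF. Finiteness follows from $V(h)\le\exp(\sum h_i^{p_i})\int f$. Write $\|x\|_i=\max_{v\in D_i}\langle v,x\rangle$, and let $K=K_h\cap B(0,R)$ and $L=K_k\cap B(0,R)$. For $v\in D_i$ we have $H_K(v)\le h_i$ and $H_L(v)\le k_i$. Hence the set in Theorem 1.1 lies in $K_{h^{1-\eta}k^\eta}$. Apply that theorem with density $e^{-\phi}$ and let $R\to\infty$. $\square$

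Fix $0<q<p$ and $0<\lambda<1$, and set
$$\eta=\frac{\lambda^q}{\lambda^q+(1-\lambda)^q},\qquad \kappa=\frac{1-p}{q(p-q)},\qquad \alpha=1-\lambda+\kappa(1-\eta),\qquad \beta=\lambda+\kappa\eta. \tag{6}$$
Thus $\alpha+\beta=1+\kappa$. We use two means,
$$a=(1-\lambda)h+\lambda k,\qquad b=\big((1-\eta)h^q+\eta k^q\big)^{1/q}.$$
Minkowski addition leads to $a$. Interpolation along $a$ incurs a loss, because $\rho$ is not logconcave. Interpolation along $b$ produces a gain, and the next lemma shows that $\kappa$ times the gain covers the loss.

LEMMA 2.2 *Let $h(u),k(u)$ be positive scalar functions with positive derivatives $\dot h,\dot k$ at a point. At that point, for every $i$,*
$$\rho_i(a)\dot a\,\big(\rho_i(b)\dot b\big)^\kappa\ \ge\ \big(\rho_i(h)\dot h\big)^\alpha\big(\rho_i(k)\dot k\big)^\beta .$$

PROOF. The arithmetic–geometric mean inequality gives
$$\dot a\ge\dot h^{1-\lambda}\dot k^\lambda,\qquad b^{q-1}\dot b\ge(h^{q-1}\dot h)^{1-\eta}(k^{q-1}\dot k)^\eta.$$
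After taking logarithms, it therefore suffices to prove
$$(1-p_i)L_1+L_2\le\kappa\big((p_i-q)G_1+G_2\big), \tag{7}$$
where
$$L_1=\ln\frac{a}{h^{1-\lambda}k^\lambda},\qquad L_2=a^{p_i}-(1-\lambda)h^{p_i}-\lambda k^{p_i},$$
$$G_1=\ln\frac{b}{h^{1-\eta}k^\eta},\qquad G_2=(1-\eta)h^{p_i}+\eta k^{p_i}-b^{p_i}.$$
Both $G_1$ and $G_2$ are nonnegative, and $\kappa$ decreases with $p$. So we may replace $p$ by $p_i$ and drop the index. By homogeneity take $h=1$. Put $x=\ln\frac{\lambda k}{1-\lambda}$. The definition of $\eta$ gives $\ln\frac{\eta k^q}{1-\eta}=qx$.

As functions of $\ln k$, both $L_1$ and $G_1$ vanish together with their first derivatives at $k=1$. Their second derivatives are
$$\frac1{4\cosh^2(x/2)}\quad\text{and}\quad\frac q{4\cosh^2(qx/2)}.$$
Hence $L_1\le G_1/q$.

As functions of $z=k^p$, both $L_2$ and $G_2$ vanish together with their first derivatives at $z=1$. Their second derivatives are
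$$\frac{1-p}{p}\cdot\frac{a^p}{4z^2\cosh^2(x/2)}\quad\text{and}\quad\frac{p-q}{p}\cdot\frac{b^p}{4z^2\cosh^2(qx/2)}.$$
Let $w=2\sqrt{\lambda(1-\lambda)k}$, so that $a=w\cosh(x/2)$. Since $\lambda^q+(1-\lambda)^q\le2^{1-q}$, we have $b^q\ge w^q\cosh(qx/2)$, and hence $b\ge w\cosh(qx/2)$. Consequently
$$\frac{a^p}{\cosh^2(x/2)}=w^p\cosh^{p-2}(x/2)\le w^p\cosh^{p-2}(qx/2)\le\frac{b^p}{\cosh^2(qx/2)}.$$
This gives $L_2\le\frac{1-p}{p-q}G_2\le\kappa G_2$. Together with $L_1\le G_1/q$, it proves (7). $\square$

We combine this estimate with the transport proof of the Prékopa–Leindler inequality. Inequalities with several functions on each side are studied in [12].

LEMMA 2.3 *Let $V$ be any positive, nondecreasing, $\rho$-integrable function satisfying (5). Let $0\le F,F_0,F_1\le V$ be Borel functions with $F((1-\lambda)h+\lambda k)\ge F_0(h)^{1-\lambda}F_1(k)^\lambda$ for all $h,k$. Then*
$$\int F\,d\rho\,\Big(\int V\,d\rho\Big)^\kappa\ \ge\ \Big(\int F_0\,d\rho\Big)^\alpha\Big(\int F_1\,d\rho\Big)^\beta. \tag{8}$$

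PROOF. Since $b\ge h^{1-\eta}k^\eta$, we have $V(b)\ge F_0(h)^{1-\eta}F_1(k)^\eta$. Thus
$$F(a)\,V(b)^\kappa\ge F_0(h)^\alpha F_1(k)^\beta\quad\text{for all }h,k. \tag{9}$$
We deduce (8) from (9), without further use of (5).

Let $m=1$. We may assume that $I_j=\int F_j\,d\rho>0$ for $j=0,1$. Let $h(u)$ and $k(u)$, $0<u<1$, be the quantile functions of the densities $F_0\rho/I_0$ and $F_1\rho/I_1$. They are strictly increasing, and almost everywhere
$$F_0(h)\rho(h)\dot h=I_0,\qquad F_1(k)\rho(k)\dot k=I_1.$$
The means $a(u)$ and $b(u)$ are also increasing, so
$$\int F\,d\rho\ge\int_0^1F(a)\rho(a)\dot a\,du,\qquad \int V\,d\rho\ge\int_0^1V(b)\rho(b)\dot b\,du.$$
By (9) and Lemma 2.2, the first integrand times the $\kappa$-th power of the second is at least $I_0^\alpha I_1^\beta$ almost everywhere. Hölder's inequality gives (8).

For $m>1$, integrate all four functions over the last coordinate. The integrated $V$ is nondecreasing and integrable, hence finite everywhere. By the case $m=1$, the integrated functions satisfy (9). Induction completes the proof. $\square$

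THEOREM 2.1 *Let $f\in\mathcal N_p$, and let $\alpha,\beta$ be as in (6). If $A,B,D$ are Borel sets with $(1-\lambda)A+\lambda B\subseteq D$, then*
$$\pi_f(D)\ge\pi_f(A)^\alpha\,\pi_f(B)^\beta .$$

PROOF. Let $F_0(h)$, $F_1(h)$ and $F(h)$ be the integrals of $e^{-\phi}$ over $A\cap K_h$, $B\cap K_h$ and $D\cap K_h$. We have
$$(1-\lambda)(A\cap K_h)+\lambda(B\cap K_k)\subseteq D\cap K_{(1-\lambda)h+\lambda k}.$$
The Prékopa–Leindler inequality and Lemma 2.1 therefore give the hypotheses of Lemma 2.3. Use (4) and divide (8) by $(\int f)^{1+\kappa}$. $\square$

As $\lambda\to0$ we have $\beta=O(\lambda^q)$, where $q<p$ is arbitrary. No inequality of this form can have $\beta<\lambda^p$: take $f(x)=e^{-|x|^p}$ on the line, $A=[-1,1]$ and $B=[t,t+1]$, and let $t\to\infty$.

From now on take $q=p/2$ and put $\gamma=1+\kappa=(2/p-1)^2$. Since $\eta\le\lambda^q$,
$$\alpha\le\gamma,\qquad\beta\le\gamma\lambda^{p/2}. \tag{10}$$
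The next two corollaries extend results of Borell [6] and Hensley [16] to $\mathcal N_p$.

COROLLARY 2.1 *For every seminorm $N$ and every real $j\ge1$,*
$$\big(E_f[N(X)^j]\big)^{1/j}\le C_p\,j^{2/p}\,E_f[N(X)].$$

PROOF. Normalize so that $E_f[N]=1/(4\gamma)$. For $t>1$, apply Theorem 2.1 with
$$A=\{N\le1\},\qquad B=\{N>t\},\qquad D=A^c,\qquad\lambda=\frac2{t+1}.$$
Markov's inequality gives $\pi_f(D)\le1/(4\gamma)$, and so $\pi_f(A)^\alpha\ge3/4$. Hence $\pi_f(B)^\beta\le1/3$. By (10), $\pi_f(N>t)\le\exp(-t^{p/2}/(2\gamma))$. Integrating this tail bound gives $(E_f[N^j])^{1/j}\le1+(4\gamma j/p)^{2/p}$. $\square$

COROLLARY 2.2 *For every unit vector $\theta$, the density of $\langle\theta,X\rangle$ under $\pi_f$ is at most $C_p/\sqrt{\theta'\Sigma_f\theta}$.*

PROOF. Let $V_t(h)$ be the integral of $e^{-\phi}$ over $K_h\cap\{\langle\theta,x\rangle=t\}$. It is even and logconcave in $t$. Hence the density $g(t)=\int V_t\,d\rho\big/\int f$ is even, and nonincreasing for $t\ge0$.

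Lemma 2.1, applied in $\theta^\perp$, shows that $V_0$ satisfies (5). (For $n=1$ it is constant.) By the Prékopa–Leindler inequality, Lemma 2.3 applies with $V=F_0=V_0$, $F_1=V_t$ and $F=V_{\lambda t}$. It gives
$$g(\lambda t)/g(0)\ge\big(g(t)/g(0)\big)^\beta.$$
Let $t_0=e/(2g(0))$. Since $2t_0g(t_0)\le1$, we have $g(t_0)\le g(0)/e$. For $t>t_0$ take $\lambda=t_0/t$ to obtain
$$g(t)\le g(0)\exp\big(-(t/t_0)^{p/2}/\gamma\big).$$
Therefore $\theta'\Sigma_f\theta=\int t^2g\le C_p\,g(0)\,t_0^3\le C_p/g(0)^2$. $\square$

**3. Logconcave mixtures and isoperimetry.** We now use a different mixture, based on the classical identity
$$e^{-z}=\frac1{2\sqrt\pi}\int_{\mathbb R}\exp\Big(-e^sz^2-\frac s2-\frac{e^{-s}}4\Big)ds,\qquad z\ge0. \tag{11}$$
Applied to each term of (1), it doubles every exponent. For $s\in\mathbb R^m$ let
$$u_i(x)=e^{s_i}\|x\|_i^{2p_i},\qquad Z(s)=\int e^{-\phi-\sum u_i},\qquad d\pi_s=\frac{e^{-\phi-\sum u_i}}{Z(s)}\,dx.$$
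The function $Z$ is finite because $e^sz^2\ge z-e^{-s}/4$, and it is smooth by (3). By (11), $\pi_f=\int\pi_s\,d\nu_1(s)$, where $d\nu_1=e^{-W}ds$ and
$$W(s)=-\ln Z(s)+\sum_i\Big(\frac{s_i}2+\frac{e^{-s_i}}4\Big)+\text{const}.$$

The next proof uses the $L^2$ method, as in [11]. The idea of retaining only the diagonal second derivatives in Bochner's formula comes from [2].

LEMMA 3.1 *For any positive exponents $p_i$ and any bounded Borel function $g$,*
$$\mathrm{Var}_f(g)\le3\int\mathrm{Var}_{\pi_s}(g)\,d\nu_1(s).$$

PROOF. We have
$$Z(s)=\int_{\mathbb R^m}V\Big(\big(e^{(\tau_i-s_i)/(2p_i)}\big)_{i\le m}\Big)\prod_ie^{\tau_i-e^{\tau_i}}\,d\tau.$$
Lemma 2.1, whose proof allows any positive exponents, shows that the integrand is jointly logconcave in $(s,\tau)$. Hence $Z$ is logconcave.

Put $\bar u_i=\int u_i\,d\pi_s$ and $w_i=e^{-s_i}/4$. The Hessian of $\ln Z$ is $\mathrm{Cov}_{\pi_s}(u)-\mathrm{diag}(\bar u)$. Therefore
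$$\mathrm{Cov}_{\pi_s}(u)\preceq\mathrm{diag}(\bar u),\qquad\nabla^2W\succeq\mathrm{diag}(w),\qquad\partial_iW=\bar u_i+\tfrac12-w_i. \tag{12}$$
For even powers of linear forms, the first relation is the variance bound of [21].

Let $\psi\in C_c^\infty(\mathbb R^m)$, with subscripts denoting partial derivatives, and let $\mathcal L\psi=\Delta\psi-\langle\nabla W,\nabla\psi\rangle$. Expand $\int(\psi_{ii}-\psi_i/2)^2d\nu_1\ge0$ and integrate the cross term by parts:
$$\int\psi_{ii}^2\,d\nu_1\ge\int\Big(\frac12\partial_iW-\frac14\Big)\psi_i^2\,d\nu_1=\frac12\int(\bar u_i-w_i)\psi_i^2\,d\nu_1.$$
Bochner's formula and (12) now give
$$\int(\mathcal L\psi)^2d\nu_1=\int\Big(\sum_{i,j}\psi_{ij}^2+\langle\nabla^2W\,\nabla\psi,\nabla\psi\rangle\Big)d\nu_1\ \ge\ \frac12\int\sum_i\bar u_i\psi_i^2\,d\nu_1. \tag{13}$$

Let $G(s)=\int g\,d\pi_s$ and $\mathcal E=\int\mathrm{Var}_{\pi_s}(g)\,d\nu_1$. The function $G$ is bounded and smooth, with $\partial_iG=-\mathrm{Cov}_{\pi_s}(g,u_i)$. By the Cauchy–Schwarz inequality, (12) and (13),
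$$\int G\,\mathcal L\psi\,d\nu_1=\int\mathrm{Cov}_{\pi_s}\Big(g,\sum_i\psi_iu_i\Big)d\nu_1\le\Big(\mathcal E\int\sum_i\bar u_i\psi_i^2\,d\nu_1\Big)^{1/2}\le\sqrt{2\mathcal E}\,\|\mathcal L\psi\|_{L^2(\nu_1)}.$$

The functions $\mathcal L\psi$ are dense in the mean-zero subspace of $L^2(\nu_1)$. Indeed, if $v$ is orthogonal to all of them, then $v$ is smooth and $\mathcal Lv=0$ by elliptic regularity. For every smooth cutoff $\chi$ this implies $\int\chi^2|\nabla v|^2d\nu_1\le4\int v^2|\nabla\chi|^2d\nu_1$, so $v$ is constant.

It follows that $\mathrm{Var}_{\nu_1}(G)\le2\mathcal E$. Finally, $\mathrm{Var}_f(g)=\mathcal E+\mathrm{Var}_{\nu_1}(G)$. $\square$

Let $k=\lceil\log_2(1/p)\rceil$ and $\ell=2^k$. Let $\sigma$ be the law of independent positive variables $\omega_1,\dots,\omega_m$ with $E[e^{-\omega_iz^\ell}]=e^{-z}$ for $z\ge0$. Define
$$f_\omega(x)=\exp\Big(-\phi(x)-\sum_i\omega_i\|x\|_i^{\ell p_i}\Big),\qquad d\nu(\omega)=\frac{\int f_\omega}{\int f}\,d\sigma(\omega).$$
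Each $f_\omega$ is logconcave, since $\ell p_i\ge1$. Writing $\pi_\omega$ for the corresponding probability measure, we have $f=\int f_\omega\,d\sigma$ and $\pi_f=\int\pi_\omega\,d\nu$.

THEOREM 3.1 *For every $f\in\mathcal N_p$ and every bounded Borel function $g$,*
$$\mathrm{Var}_f(g)\le\frac3{p^2}\int\mathrm{Var}_{\pi_\omega}(g)\,d\nu(\omega).$$

PROOF. The components in Lemma 3.1 again have the form (1), once their coefficients are absorbed into the seminorms. Apply the lemma $k$ times. Iterating (11) produces coefficients with law $\sigma$, and the normalizing constants telescope to give $\nu$. The resulting factor is $3^k\le3/p^2$. $\square$

Equivalently, the Gibbs sampler that alternately draws $\omega$ given $x$ and $x$ given $\omega$ has spectral gap at least $p^2/3$. To apply Theorem 1.2 to the components, we bound their size.

LEMMA 3.2 *For $0<a\le1/2$, the set of $\omega$ with $\int|x|\,d\pi_\omega>C_p\ln^{2/p}(1/a)\,E_f|X|$ has $\nu$-measure at most $p^2a/24$.*

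PROOF. Jensen's inequality gives $\int(\int|x|\,d\pi_\omega)^j\,d\nu\le E_f|X|^j$. Apply Corollary 2.1 and Markov's inequality with $j=\ln(24/(p^2a))$. $\square$

THEOREM 3.2 *Let $f\in\mathcal N_p$, and let $S_1,S_2,S_3$ be a Borel partition of $\mathbb R^n$ with $a=\min\{\pi_f(S_1),\pi_f(S_2)\}>0$. Then*
$$\pi_f(S_3)\ge c_p\,a\,\min\Big\{1,\ \frac{\mathrm{dist}(S_1,S_2)}{\ln^{2/p}(1/a)\,E_f|X|}\Big\}.$$

PROOF. Theorem 3.1 with $g=1_{S_1}$ gives
$$\frac{p^2a}6\le\int\pi_\omega(S_1)\pi_\omega(S_2)\,d\nu+\pi_f(S_3).$$
Let $D$ be the threshold in Lemma 3.2. Discard the exceptional $\omega$ and apply Theorem 1.2 to the others. This yields $p^2a/8\le\big(1+CD/\mathrm{dist}(S_1,S_2)\big)\pi_f(S_3)$. $\square$

**4. Sampling and integration by a density homotopy.** We multiply $f$ by a narrow Gaussian and widen it gradually. As in [4], each density provides a warm start and a linear preconditioner for the next one.

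**4.1 Assumptions and condition measures.** We use the real-number model with access to uniform and Gaussian random variables. The parameter $p$ is known.

ASSUMPTION 4.1 *The function $f\in\mathcal N_p$ is given by an evaluation oracle.*

ASSUMPTION 4.2 *We are given $0<r\le R$ such that $f\ge1/e$ on $B(0,r)$ and $E_f|X|^2\le R^2$.*

**4.2 The algorithm.** Given $0<\varepsilon<1/2$, put
$$t_j=\frac n{r^2}\Big(1+\frac1n\Big)^{-j},\qquad f_j(x)=f(x)e^{-t_j|x|^2},\qquad Z_j=\int f_j.$$
Let $T$ be the first index with $t_T\le\varepsilon/(8R^2)$. Set
$$N=\lceil C_p\,T(n^2+T^2)/\varepsilon^3\rceil,\qquad M=(T+1)N+1,\qquad\varepsilon'=\varepsilon/(8TM).$$

A step of the *Metropolis walk* for a function $g$, with parameter $\delta$, stays at the current point $x$ with probability $1/2$. Otherwise it draws a Gaussian $y$ with mean $x$ and covariance $2\delta^2I$, and moves there with probability $\min\{1,g(y)/g(x)\}$.

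> **Homotopy Algorithm**
>
> **Step 1.** (Initialization) Let $Y$ be a centered Gaussian with covariance $I/(2t_0)$. Let $\hat Z_0$ be $(\pi/t_0)^{n/2}$ times the average of $f$ over $N$ copies of $Y$. Form a pool of $M$ points by drawing fresh copies and accepting each with probability $f(Y)$. Abort if this takes more than $100M/\varepsilon$ trials. Set $j=0$.
>
> **Step 2.** (Ratio) Remove the first $N$ points from the pool. If $j\ge1$, obtain $\hat Z_j$ by dividing $\hat Z_{j-1}$ by the average of $e^{-(t_{j-1}-t_j)|x|^2}$ over these points.
>
> **Step 3.** (Termination) If $j=T$, return $\hat Z_T$ and the one remaining point.
>
> **Step 4.** (Rounding) Let $\hat\Sigma_j$ be the average of $xx'$ over the points just removed. Find $G$ with $G\hat\Sigma_jG'=4I$, aborting if there is none.
>
> **Step 5.** (Random walk) In the coordinates $Gx$, move each remaining point independently by the Metropolis walk for $f_{j+1}$. Use the parameters of Theorem 5.1 with accuracy $\varepsilon'$ and $\Lambda=C_p$.
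>
> **Step 6.** (Loop) Increase $j$ by one and return to Step 2.

THEOREM 4.1 *Under Assumptions 4.1 and 4.2, the algorithm uses at most*
$$C_p\Big(\frac{n\ln(2R/r)}{\varepsilon}\Big)^{C}$$
*oracle calls and arithmetic operations. The law of the returned point is within total variation distance $\varepsilon$ of $\pi_f$. With probability at least $1-\varepsilon$, the returned number lies between $(1-\varepsilon)\int f$ and $(1+\varepsilon)\int f$.*

COROLLARY 4.1 *Let $S$ be a body of the form (2), given by a membership oracle, with $B(0,r)\subseteq S\subseteq B(0,R)$. Within a bound of the same form, one can sample uniformly from $S$ up to total variation distance $\varepsilon$, and compute $\mathrm{Vol}(S)$ to relative error $\varepsilon$ with probability at least $1-\varepsilon$.*

Both statements are proved in Section 7. We have not optimized the exponent $C$.

**5. Analysis of the random walk.** Let $\zeta_1,\zeta_2$ be independent centered Gaussians with covariance $\delta^2I$. For a probability density $g$ and a Borel set $A$, define
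$$\Delta(g)=E\int|g(x+\zeta_1)-g(x)|\,dx,$$
$$Q_g(A)=E\int\min\{g(x+\zeta_1),g(x+\zeta_2)\}\,1_A(x+\zeta_1)\,1_{A^c}(x+\zeta_2)\,dx.$$
The stationary flow of the Metropolis walk from $A$ to $A^c$ is $Q_g(A)/2$. Write $\bar f$ and $\bar f_\omega$ for the normalized densities. We first show that, on average, the components change little under a small step.

LEMMA 5.1 *If $\Sigma_f\succeq I$, then $\int\Delta(\bar f_\omega)\,d\nu\le C_p\,\delta n$.*

PROOF. Suppose first that $\phi$ is Lipschitz, and assume only that $\Sigma_f\succeq I/2$. Let $L_i=\max_{|x|=1}\|x\|_i$. Each $f_\omega$ is locally Lipschitz, so $\Delta(\bar f_\omega)\le\delta\int|\nabla\bar f_\omega|$. Differentiating $E[e^{-\omega_iz^{\ell p_i}}]=e^{-z^{p_i}}$ at $z>0$ gives, for almost every $x$,
$$\int|\nabla f_\omega(x)|\,d\sigma\le f(x)\Big(|\nabla\phi(x)|+\sum_ip_iL_i\|x\|_i^{p_i-1}\Big).$$
It remains to bound the expectation of the bracket by $C_pn$.

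Differentiating $\int f(sx)\,dx=s^{-n}\int f$ at $s=1$ gives
$$E_f\langle X,\nabla\phi(X)\rangle+\sum_ip_i\,E_f\|X\|_i^{p_i}=n. \tag{14}$$
All terms are nonnegative, because $\langle x,\nabla\phi(x)\rangle\ge\phi(x)\ge0$. By Corollary 2.2, there is $1\le b\le C_p$ that bounds the density of $\langle\theta,X\rangle$ for every unit $\theta$.

For each $i$, duality gives a unit $\theta$ with $\|x\|_i\ge L_i|\langle\theta,x\rangle|$ for all $x$. The density bound then gives
$$L_i\,E_f\|X\|_i^{p_i-1}\le(1+2b/p)L_i^{p_i},\qquad E_f\|X\|_i^{p_i}\ge L_i^{p_i}/(8b).$$
By (14), $\sum_ip_iL_iE_f\|X\|_i^{p_i-1}\le C_pn$.

Also by (14), the symmetric convex set $\{\phi\le2n\}$ has probability at least $1/2$. The density bound forces it to contain $B(0,1/(4b))$. Convexity therefore gives
$$\frac{|\nabla\phi(x)|}{4b}\le\langle x,\nabla\phi(x)\rangle+2n,$$
and hence $E_f|\nabla\phi|\le12bn$.

For general $\phi$, use $\phi_j(x)=\inf_y\{\phi(y)+j|x-y|\}$. These functions are even, convex and Lipschitz, and they increase to $\phi$. The set $\{\phi_1\le1,\ \|x\|_i\le1\text{ for all }i\}$ is bounded, so the corresponding functions (1) are integrable. Their integrals and second moments converge to those of $f$. The first case applies for large $j$, and Fatou's lemma concludes the proof. $\square$

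The next lemma bounds the flow within one component. Passing to a smoothed logconcave function follows an idea of [20]; we smooth by taking a quantile.

LEMMA 5.2 *Let $g$ be a logconcave probability density with $\int|x|g+\delta\sqrt n\le D$. For every Borel set $A$,*
$$Q_g(A)\ge\frac{c\,\delta}D\big(\pi_g(A)\pi_g(A^c)-19\Delta(g)\big).$$

PROOF. Write $Q=Q_g(A)$ and $\Delta=\Delta(g)$. Define
$$\tilde g(x)=\max\{t\ge0:\ P(g(x+\zeta_1)\ge t)\ge9/10\}.$$
By Prékopa's theorem, $P(g(x+\zeta_1)\ge e^\tau)$ is logconcave in $(x,\tau)$. Its upper level sets are convex, so $\tilde g$ is logconcave. The definition also gives
$$g(x)-10\,E|g(x+\zeta_1)-g(x)|\le\tilde g(x)\le\tfrac{10}9E[g(x+\zeta_1)]. \tag{15}$$
In particular, $\int|x|\tilde g\le2D$.

The function $a(x)=P(x+\zeta_1\in A)$ is $1/(2\delta)$-Lipschitz. Thus $S_1=\{a\ge3/4\}$ and $S_2=\{a\le1/4\}$ are at distance at least $\delta$. Let $S_3$ be the rest of the space. For $x\in S_3$, the point $x+\zeta_1$ lies in $A$ and satisfies $g(x+\zeta_1)\ge\tilde g(x)$ with probability at least $3/20$. The same holds for $A^c$. Hence
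$$Q\ge\frac1{50}\int_{S_3}\tilde g.$$

Now split $\pi_g(A)=\int E[(g1_A)(x+\zeta_1)]\,dx$ into two parts. By (15), the integral over $S_1$ is at most $\int_{S_1}\tilde g+11\Delta$. Outside $S_1$ we have $P(x+\zeta_2\in A^c)\ge1/4$, so the remaining integral is at most
$$4E\int(g1_A)(x+\zeta_1)\,1_{A^c}(x+\zeta_2)\,dx\le4(Q+2\Delta).$$
Therefore $\int_{S_1}\tilde g\ge\pi_g(A)-4Q-19\Delta$. The same bound holds for $S_2$ and $A^c$. Together they imply
$$\int_{S_1}\tilde g\int_{S_2}\tilde g\ge\pi_g(A)\pi_g(A^c)-4Q-19\Delta.$$
Apply Theorem 1.2 to $\tilde g$ and use $\delta\le D$ to absorb the term $4Q$. $\square$

THEOREM 5.1 *Let $f\in\mathcal N_p$ satisfy $I\preceq\Sigma_f\preceq\Lambda I$, and let $0<\varepsilon<1/2$. Run the Metropolis walk with $\delta=c_p\varepsilon/n$ from a law that is at most $2\pi_f$. After*
$$\big\lceil C_p\,\Lambda\,n^3\,\varepsilon^{-2}\ln^{1+4/p}(1/\varepsilon)\big\rceil$$
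*steps, its law is within total variation distance $\varepsilon$ of $\pi_f$.*

PROOF. Put $s=\varepsilon/4$ and suppose $s<\pi_f(A)\le1/2$. By Theorem 3.1,
$$\int\pi_\omega(A)\pi_\omega(A^c)\,d\nu\ge p^2\pi_f(A)/6.$$
By Lemma 5.1, the constant in $\delta$ can be chosen so that $19\int\Delta(\bar f_\omega)\,d\nu\le p^2s/24$. By Lemma 3.2, outside a set of $\nu$-measure $p^2s/24$, Lemma 5.2 applies to $\bar f_\omega$ with $D=C_p\sqrt{\Lambda n}\,\ln^{2/p}(1/s)$. The minimum of two numbers is a concave function of the pair, so
$$Q_{\bar f}(A)\ge\int Q_{\bar f_\omega}(A)\,d\nu\ge\frac{c\,\delta}D\cdot\frac{p^2\pi_f(A)}{12}.$$
Theorem 1.3 now applies with $\Phi=c\,p^2\delta/D$. $\square$

**6. Updating the homotopy parameter.** Every $f_j$ belongs to $\mathcal N_p$. Write $\pi_j=\pi_{f_j}$ and $\Sigma_j=\Sigma_{f_j}$.

LEMMA 6.1 *The following statements hold.*

*(i) $1/2\le Z_j/Z_{j+1}\le1$ and $\pi_j\le2\pi_{j+1}$.*

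*(ii) $\frac12\Sigma_j\preceq\Sigma_{j+1}\preceq C_p\Sigma_j$.*

*(iii) $(1-\varepsilon/8)\int f\le Z_T\le\int f$, and $\pi_T$ is within total variation distance $\varepsilon/8$ of $\pi_f$.*

*(iv) In Step 1, $E[f(Y)]\ge1/(2e)$ and $Z_0=(\pi/t_0)^{n/2}E[f(Y)]$. The accepted points have law $\pi_0$.*

PROOF. Substitute $x=\sqrt{1+1/n}\,y$ in $Z_{j+1}$. Since $f$ is nonincreasing along rays, $Z_{j+1}\le\sqrt e\,Z_j$. Together with $f_j\le f_{j+1}$, this proves (i) and the first inequality in (ii).

By (i) and Corollary 2.2, the density of $\langle\theta,X\rangle$ under $\pi_j$ is at most $C_p/\sqrt{\theta'\Sigma_{j+1}\theta}$. A density bounded by $b$ has variance at least $1/(12b^2)$. This proves the second inequality in (ii).

For (iii), use $f_T\le f$ and $Z_T/\int f\ge1-t_TE_f|X|^2$. For (iv), $E|Y|^2=r^2/2$, so $P(|Y|\le r)\ge1/2$. The other assertions follow from the definitions. $\square$

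**7. Proofs of Theorem 4.1 and Corollary 4.1.**

PROOF OF THEOREM 4.1. We have $T=O(n\ln(nR/(\varepsilon r)))$. Thus $N$, $M$, $1/\varepsilon'$ and the length of each walk satisfy bounds of the stated form, and so does the total work.

Consider an ideal process that never aborts and in which, at every stage $j$, the pool is replaced by fresh independent samples from $\pi_j$. By Corollary 2.1,
$$E\big\|\Sigma_j^{-1/2}\hat\Sigma_j\Sigma_j^{-1/2}-I\big\|_F^2\le\frac1N\,E_{f_j}\big|\Sigma_j^{-1/2}X\big|^4\le\frac{C_pn^2}N.$$
Hence, with probability at least $1-\varepsilon/8$,
$$\tfrac12\Sigma_j\preceq\hat\Sigma_j\preceq\tfrac32\Sigma_j\quad\text{for all }j<T. \tag{16}$$

The estimate $\hat Z_T$ is built from $T+1$ averages of $[0,1]$-valued variables. Their means are $E[f(Y)]$ and $Z_{j-1}/Z_j$ for $1\le j\le T$, and all are at least $1/(2e)$. By Chebyshev's inequality, with probability at least $1-\varepsilon/8$ every average has relative error at most $\varepsilon/(8(T+1))$. In that event, Lemma 6.1(iii) shows that $\hat Z_T$ has the required accuracy. The returned point has law $\pi_T$.

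We compare the actual process with the ideal one, stage by stage. By Markov's inequality, Step 1 aborts with probability at most $\varepsilon/8$. Suppose the pool at stage $j$ consists of independent samples from $\pi_j$. The remaining points are then independent of the removed points, and hence of $G$. If (16) holds at this stage, Lemma 6.1(ii) gives
$$I\preceq G\Sigma_{j+1}G'\preceq C_pI.$$
By Lemma 6.1(i) and Theorem 5.1, conditionally on the removed points, the new pool is within total variation distance $M\varepsilon'$ of independent samples from $\pi_{j+1}$.

The two processes can therefore be coupled to have the same output except with probability $\varepsilon/8+\varepsilon/8+TM\varepsilon'=3\varepsilon/8$. Both guarantees follow. $\square$

PROOF OF COROLLARY 4.1. Let $U(x)=\int\|x\|_y^p\,d\mu(y)$. Since $U$ is homogeneous of degree $p$,
$$\int e^{-U}=\Gamma(1+n/p)\,\mathrm{Vol}(S).$$
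If $X$ has density proportional to $e^{-U}$, then $U(X)$ has the Gamma law of shape $n/p$. If $u$ is independent and uniform on $[0,1]$, then $u^{1/n}X/U(X)^{1/p}$ is uniform on $S$. So it suffices to sample and integrate $e^{-U}$.

On the unit sphere, $\|x\|_y^p\le\sum_j\|e_j\|_y^p$, and the right side is $\mu$-integrable. Thus $U$ is a Bochner integral in the space of continuous functions on the sphere. It is therefore a uniform limit there of finite sums $U_k$ of $p$-th powers of seminorms. We may arrange that $U/2\le U_k\le U$.

By the Gamma law above, each $e^{-U_k}$ satisfies Assumption 4.2 with $r$ and $R_1=R(6n/p)^{1/p}$. Run the algorithm on $e^{-U_k}$ and on $e^{-U}$ with these parameters and the same random numbers. Almost surely, its finitely many acceptance decisions agree for all large $k$, and the estimates converge. Hence Theorem 4.1 holds for $e^{-U}$.

It remains to evaluate $U$. In the ideal process, each walk has law at most $2\pi_{j+1}$ at every step, and $E_{f_{j+1}}|X|^2\le R_1^2$. Together with (16), this shows that, except with probability $O(\varepsilon)$, every queried point has norm at most $R_1$ times a polynomial in the running time and $1/\varepsilon$. At such points, bisection along a ray evaluates $U$ to any inverse-polynomial accuracy within the stated bound. A small enough error changes the acceptance decisions with total probability at most $\varepsilon$, and changes $\hat Z_0$ by a relative amount at most $\varepsilon$. For the final radial scaling, relative error $\varepsilon/n$ suffices. Rescaling $\varepsilon$ completes the proof. $\square$

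**8. Conclusions.** For symmetric supports, exponents below one do not obstruct efficient sampling. For every $p>0$, products of norm-induced densities satisfy Brunn–Minkowski, moment, section and isoperimetric inequalities with constants independent of the dimension and of the number of factors. These inequalities suffice for polynomial-time sampling and integration in the oracle model.

Theorem 3.2 has the form of the original bound in [17], with the scale $E_f|X|$. We have not proved that this scale can be replaced by $\|\Sigma_f\|^{1/2}$, even with a loss polylogarithmic in $n$. By Theorem 3.1, that question reduces to the isoperimetry of typical logconcave components $\pi_\omega$.

**Appendix A. Two oracle lower bounds.** Fix $0<p<1$; implied constants in this appendix may depend on $p$. Algorithms are randomized and must approximate within a factor of two with probability at least $2/3$.

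A symmetric body is *$p$-convex* if its gauge satisfies $\|x+y\|^p\le\|x\|^p+\|y\|^p$. The bodies (2) are $p$-convex, but that property alone does not suffice for Corollary 4.1.

THEOREM A.1 *For even $n$, approximating the volume of a symmetric $p$-convex body $S$ with $B(0,1)\subseteq S\subseteq B(0,2)$ requires $e^{\Omega(n)}$ membership calls.*

PROOF. Let $\epsilon=(1-p)/2$, and let $P$ be the orthogonal projection onto a uniformly random subspace of dimension $n/2$. Define
$$N(x)^2=(1+\epsilon^2/4)\big((1+\epsilon)|Px|^2+(1-\epsilon)|x-Px|^2\big),\qquad\|x\|=\min\{|x|,N(x)\}.$$
The norms $N$ and $|\cdot|$ are within a factor $1/p$ of each other. Suppose $\|x\|=1\ge t=\|y\|$. The triangle inequality for the norm attaining the minimum at $x$ gives
$$\|x+y\|^p\le(1+t/p)^p\le1+t\le1+t^p.$$
So the unit ball $S$ of $\|\cdot\|$ is $p$-convex. It lies between $B(0,1)$ and $B(0,2)$. It contains the ellipsoid $\{N\le1\}$, whose volume is at least $e^{\epsilon^2n/8}\,\mathrm{Vol}(B(0,1))$.

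A fixed point $x$ distinguishes $S$ from $B(0,1)$ only if $N(x)<|x|$. This requires $|Px|^2-|x-Px|^2<-\epsilon|x|^2/5$, which has probability at most $2e^{-c\epsilon^2n}$ by concentration on the sphere. A union bound over the queries made on $B(0,1)$ finishes the proof. $\square$

THEOREM A.2 *If $\phi$ is not required to be even, then for infinitely many $n$, approximating $\int f$ requires $2^{\Omega(n^{1/3})}$ oracle calls. This holds even when the seminorms are known and Assumption 4.2 holds with $R/r=n^{O(1)}$.*

PROOF. Let $n=d+1+d^3$, with coordinates $(y,\tau,w)\in\mathbb R^d\times\mathbb R\times\mathbb R^{d^3}$. Put
$$U=\sum_{i\le d}\big(|\tau+y_i|^p+|\tau-y_i|^p\big).$$
Let $P$ be the cube $[-1,1]^d$ cut by the constraints $\langle v,z\rangle\le d-1$ for all $v\in\{-1,1\}^d$. Let $P_v$ be obtained by omitting the constraint for $v$. The $2^d$ sets $P_v\setminus P$ are disjoint.

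For $D=P$ or $D=P_v$, consider the convex cone
$$K_D=\{\tau(z,1,w):\ \tau\ge0,\ z\in D,\ w\in[-1,1]^{d^3}\}.$$
Integrating over $\tau$ and $w$ shows that $\int_{K_D}e^{-U}$ is a fixed multiple of
$$\int_DH(z)^{-n/p}\,dz,\qquad H(z)=\sum_i\big((1+z_i)^p+(1-z_i)^p\big).$$

Let $b=2-2^p$. By concavity, $H(z)\ge2^pd+b\sum_i(1-|z_i|)$, so $H\ge2^pd+b$ on $P$. On the other hand, $P_v$ contains a cube of side $\xi=(b/(2d))^{1/p}$ at the vertex $v$, and on this cube $H\le2^pd+b/2$. The integral for $P_v$ therefore exceeds the one for $P$ by a factor of at least
$$(\xi/2)^d\big(1+b/(5d)\big)^{d^3}=e^{\Omega(d^2)}.$$

Let $x_0=(0,(2d)^{-1/p},0)$, and define $f=e^{-U}1_{K_D-x_0}$. The function $U$ is subadditive and even, with $U(x_0)=1$. So the translation changes the integrand by a factor of at most $e$.

Assumption 4.2 holds with $r=|x_0|/3$ and $R=n^{O(1)}$. For the latter, note that $|x|\le\sqrt n\,U(x)^{1/p}$ on $K_D$, and that before translation $U$ has the Gamma law of shape $n/p$. Each query distinguishes the instance $P$ from at most one instance $P_v$. Thus $\Omega(2^d)$ queries are necessary. $\square$
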